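\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vt}{\vartheta}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Hel}{\mathsf{H}}

\begin{document}

\title{Separating Volatility Spill-Overs from Latent Volatility in Multivariate Spatiotemporal Log-ARCH Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clusters of high and low variance can be caused by ARCH spill-overs or by unobserved factors. This paper shows that the two causes can be separated in the multivariate spatiotemporal log-ARCH model without any model for the dependence of the factors. Each of the $N$ observations has its own unknown log-volatility level. The levels must be independent of the errors and satisfy a sub-Gaussian bound on their size. The errors must be independent, with bounded second moments and unknown bounded densities that are positive and H\"older smooth at zero. Under summability and non-degeneracy conditions on the network, and for instantaneous weights of modulus below one, we use small standardised returns as instruments and obtain an asymptotically normal estimator, even from a single cross-section. For normal errors and levels in a known bounded range, its rate is $(\ln N)^{1/4}/\sqrt N$. We prove that this is the minimax rate on networks of bounded degree. Moreover, if the levels are bounded and the spill-overs are contractive in row and column sums, a linear programme consistently estimates all weights of an unknown network of $\nu$ series from $T$ periods as soon as $T/\ln\nu\to\infty$.
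\end{abstract}

\noindent{\it Keywords:} Conditional heteroscedasticity, latent confounding, minimax rate, spatial weight matrix, volatility spill-overs

\section{Introduction}

Neighbouring locations tend to have similar volatilities, and there are two competing explanations for this. In spatial ARCH models, a large return raises the variance at adjacent locations \citep{OSG18,SM21}. In spatial stochastic volatility models, nothing is transmitted, and neighbours merely share unobserved conditions \citep{Rob09,Tas21}. Only in the first case does damping a shock in one market reduce the risk in another. The difficulty of telling the two apart is the volatility version of the problem of correlated effects \citep{Man93,ST11}. In time series, it appears as spurious ARCH persistence caused by shifts in the variance level \citep{LL90}.

Our starting point is the multivariate spatiotemporal log-ARCH model (vec-spARCH) of \citet{Otto22}, which has instantaneous and time-lagged effects within and across variables. It is estimated there by quasi-maximum likelihood (QML), with a known weight matrix and levels that are constant over time. That paper cautions that the fitted ARCH effects also absorb latent variables, and it names the estimation of each individual weight as an open problem. Later work deals with latent volatility by giving it a structure. \citet{ODT22} allow additive location and time effects, and \citet{DMOT24} allow finitely many common factors, as \citet{SL17} and \citet{BL21} do for the mean. Neither covers local factors that change freely from period to period. Unknown weights have been estimated by penalised methods for the mean \citep[e.g.,][]{LS20} and recently for log-ARCH models by \citet{NO26}, who have no latent factors and leave consistency and rates open.

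In this paper, every observation has its own unknown level. The levels are exogenous and restricted in size, but they need not be smooth, stationary, weakly dependent or of low rank. Thus, there are as many nuisance parameters as data points. For independent errors whose densities are positive and smooth at zero, and under the regularity conditions of Section~\ref{sec:ass}, we obtain three results.
\begin{enumerate}
\item The spill-over parameters have a consistent, asymptotically normal estimator with feasible standard errors (Theorem~\ref{th:upper}). No external instruments are needed, and the error densities may be unknown and heterogeneous.
\item For normal errors, levels in a known bounded range and networks of bounded degree, the minimax rate is exactly $(\ln N)^{1/4}/\sqrt N$ (Theorems~\ref{th:upper} and~\ref{th:lower}). Hence, leaving the latent field unmodelled costs the factor $(\ln N)^{1/4}$, and this cost cannot be avoided.
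\item For bounded levels and contractive spill-overs, the entire directed network of $\nu$ series, feedback loops included, can be estimated entrywise to any fixed accuracy from $O(\ln\nu)$ periods (Theorem~\ref{th:network}). This order is optimal, and no sparsity is required.
\end{enumerate}

The identifying information comes from returns close to zero, which are usually regarded as a nuisance of the log-squared transformation. The transformation turns them into large negative shocks. A spill-over passes such a shock on to the neighbours, whereas a latent factor does not.

The use of extreme observations for identification is an old idea \citep{Cha86}. The closest work in this respect is on causal inference from tails, namely causal orders in acyclic heavy-tailed models \citep{GMPE21} and confounded causal effects \citep{WM25,BT26}. Cyclic linear models without confounding can be identified from non-Gaussianity \citep{LSRH08}. To our knowledge, the three results above are new. Among the tools, the instruments are an approximate form of functional differencing \citep{Bon12}, the initial estimator is related to the $\ell_1$ method of \citet{SWW12}, and the central limit theorem follows the martingale approach of \citet{KP01}. The lower bound uses moment matching by duality, as in \citet{LNS99}. The same rate is known for the estimation of normal location mixture densities \citep{Kim14}.

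Section~\ref{sec:model} introduces the model and treats identification, estimation and optimality. Section~\ref{sec:network} turns to unknown weights, and Section~\ref{sec:concl} summarises the findings and their limits. All proofs are in the Appendix.

\section{Spatiotemporal ARCH Model with Latent Volatility}\label{sec:model}

For a matrix $X$, let $|X|$ be the matrix of absolute values, $|X|_\infty$ its largest entry, and $\|X\|_F$ the Frobenius norm. We write $\|X\|$ for the largest of all absolute row and column sums. This norm is submultiplicative and dominates the spectral norm. For vectors, $|v|$ is the Euclidean norm.

\subsection{Model specification}

Suppose that $p$ variables are observed at $n$ locations in the periods $t=1,\dots,T$, and let $\mathbf Y_t$ be the $n\times p$ matrix of observations. The model is
\begin{equation}\label{eq:model}
\mathbf Y_t=\mathbf H_t^{1/2}\odot\mathbf\Xi_t,\qquad
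\ln\mathbf H_t=\mathbf A_t+\mathbf W\ln\mathbf Y_t^{(2)}\,\mathbf\Psi+\ln\mathbf Y_{t-1}^{(2)}\,\mathbf\Pi .
\end{equation}
The product $\odot$, the root, the square $\mathbf Y^{(2)}_t$ and the logarithm act entrywise. The matrix $\mathbf\Xi_t$ contains the errors, $\mathbf W$ is a spatial weight matrix with zero diagonal, and the $p\times p$ matrices $\mathbf\Psi$ and $\mathbf\Pi$ contain the instantaneous and lagged effects. The vec-spARCH model is the case $\mathbf A_t=\mathbf A$. A stochastic volatility model is the case $\mathbf\Psi=\mathbf\Pi=0$ with random $\mathbf A_t$.

Let $N=npT$. We stack the log-squared observations, the levels and the errors into vectors $x,a,\varepsilon\in\R^N$, and put $u_i=\ln\varepsilon_i^2$. If $\vt\in\R^d$ collects the entries of $\mathbf\Psi$ and $\mathbf\Pi$ and has the true value $\vt_0$, then
\begin{equation}\label{eq:stack}
x=B_{\vt_0}x+\iota_{\vt_0}+r,\qquad r=a+u,\qquad B_\vt=\sum_{m=1}^d\vt_mB_m,\qquad \iota_\vt=\sum_{m=1}^d\vt_m\iota_m .
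\end{equation}
Here $B_\vt=I_T\otimes\mathbf\Psi'\otimes\mathbf W+S_T\otimes\mathbf\Pi'\otimes I_n$, where $S_T$ is the lag matrix. The vector $\iota_\vt$ carries the contribution of the observed $\mathbf Y_0$, on which we condition.

We work with \eqref{eq:stack} for general known $B_m$ and $\iota_m$ and fixed $d$. This also covers further lags and several weight matrices. We only require $N\to\infty$, so either $n$ or $T$ may stay fixed. Define
\[
r(\vt)=x-B_\vt x-\iota_\vt,\qquad G(\vt)=(I-B_\vt)^{-1},\qquad Q_m(\vt)=B_mG(\vt),
\]
and $Q_v(\vt)=B_vG(\vt)$ for $v\in\R^d$.

Ignoring the latent field can make the QML estimator inconsistent. For example, take $p=T=1$, a square grid on a torus with row-standardised contiguity weights, and no spill-over. Let $a_i=M$ on the left half and $a_i=-M$ on the right half. If $\tilde x$ is the demeaned $x$, the normalised quasi-score at the true value is proportional to $\tilde x'\mathbf W\tilde x/n$, which tends to $M^2$ instead of zero.

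\subsection{Assumptions and parameter space}\label{sec:ass}

The constants $K\ge2$ and $\beta>0$ and the compact parameter space $\Theta\subset\R^d$ are fixed. Everything else may depend on $N$, so the results hold uniformly over all configurations that satisfy the assumptions.

\begin{assumption}\label{a:err}
The errors $\varepsilon_i$ are independent, with $E\varepsilon_i^2\le K$ and densities $f_i\le K$. There are polynomials $P_i$ of degree less than $\beta$, with coefficients bounded by $K$ and $P_i(0)\ge1/K$, such that $|f_i(z)-P_i(z)|\le K|z|^\beta$ for all $z$.
\end{assumption}

Smoothness is thus only needed at the origin. The densities are unknown and may differ between observations. Normal and $t_3$ errors satisfy the assumption for every $\beta$ with a suitable $K$.

\begin{assumption}\label{a:lat}
The vectors $a$ and $\iota_m$ are non-random, with $N^{-1}\sum_i\exp(a_i^2/K)\le K$ and $N^{-1}\sum_i\exp(|\iota_{m,i}|/K)\le K$.
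\end{assumption}

Random levels that are independent of the errors are covered by conditioning. For instance, take a Gaussian field with bounded means and variances and any correlation matrix. By Markov's inequality, it satisfies the bound with probability arbitrarily close to one if $K$ is large.

\begin{assumption}\label{a:net}
The ball of radius $1/K$ around $\vt_0$ lies in $\Theta$. Each $B_m$ has zero diagonal, and $B_{m,ij}=0$ if $j$ belongs to a later period than $i$. Moreover, $\|B_m\|\le K$, $\|G(\vt)\|\le K$ on $\Theta$, and $\|B_v\|_F^2\ge N|v|^2/K$ for all $v\in\R^d$.
\end{assumption}

Bounds on row and column sums are standard for spatial panels \citep{YJL08}. In model \eqref{eq:model}, they hold if $\|\mathbf W\|$ is bounded and $\|\mathbf\Psi\|\|\mathbf W\|+\|\mathbf\Pi\|$ stays below a constant less than one on $\Theta$. The last condition holds if $\|\mathbf W\|_F^2/n$ is bounded away from zero and $T\ge2$, or $T=1$ with $\mathbf\Pi$ omitted. It excludes networks in which all weights tend to zero.

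\begin{assumption}\label{a:one}
If $i$ and $j$ belong to the same period, then $|(B_{\vt_0})_{ij}|\le1-1/K$.
\end{assumption}

Some such condition is needed even when $a=0$. If $P$ is a cyclic permutation matrix of order three, then $I+P^{-1}=P^{-1}(I+P)$. Hence, $-P$ and $-P^{-1}$ generate the same distribution from identically distributed errors.

\subsection{Identification}

The smallest of the $u_i$ is close to $-2\ln N$, which is far beyond the range of the levels. At the true parameter, such a shock appears in one residual only. A wrong parameter spreads it over the neighbours and, for a positive fraction of the observations, increases its total absolute size. This suggests the following estimator.

Let $\bar G_{ij}=\sup_{\vt\in\Theta}|G(\vt)_{ij}|$ and $\bar Q=(\sum_m|B_m|)\bar G$. These matrices do not depend on the data. Put $\ell=\ln N$ and $\mathcal N_k=\{k\}\cup\{i:\bar Q_{ik}>1/\ln\ell\}$. Let $\hat\vt^{(0)}$ minimise
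\[
F(\vt)=\max_{1\le k\le N}\sum_{i\in\mathcal N_k}|r_i(\vt)|
\]
over $\R^d$. This is a linear programme.

\begin{proposition}\label{pr:id}
Under Assumptions~\ref{a:err}--\ref{a:one}, $P(|\hat\vt^{(0)}-\vt_0|\le\ell^{-1/4})\to1$.
\end{proposition}

Thus, $\vt_0$ is asymptotically identified, whatever the spatial and temporal pattern of the levels. The levels themselves are never estimated.

\subsection{Asymptotic normality of the estimator}

The initial estimator uses only a few extreme observations. To use many more, fix an even function $\kappa$ whose Fourier transform $\hat\kappa$ is real, infinitely differentiable and supported in $\{1\le|\xi|\le2\}$. Then $\kappa$ is a Schwartz function and all its moments vanish. We normalise it by
\[
\int\kappa(z)\ln z^2\,dz=-2\int_0^\infty\frac{\hat\kappa(\xi)}{\xi}\,d\xi=1 .
\]
For a bandwidth $b>0$, the instrument is $g(y)=\kappa(e^{y/2}/b)$. Hence, $g(r_j)=\kappa(Z_j/b)$ with the standardised return $Z_j=e^{a_j/2}\varepsilon_j$. The density of $Z_j$ is smooth at zero, so $g(r_j)$ has almost zero mean for every level $a_j$. The logarithm is not smooth at zero, so $g(r_j)$ remains correlated with $r_j=\ln Z_j^2$. The remaining bias is measured by
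\[
\Delta(b)=\Big(\frac1N\sum_j\big(Eg(r_j)/b\big)^2\Big)^{1/2}.
\]

Let $V_j(\vt)\in\R^{2d}$ have first the $d$ entries $Q_m(\vt)_{jj}$ and then the $d$ entries $\sum_{i\ne j}Q_m(\vt)_{ij}\,r_i(\vt)$. Define
\[
\Phi_b(\vt)=\frac1{Nb}\sum_jg(r_j(\vt))V_j(\vt),\qquad
\Omega_b(\vt)=\frac1{Nb}\sum_jg(r_j(\vt))^2V_j(\vt)V_j(\vt)' .
\]
The initial estimator is refined in two steps.
\begin{enumerate}
\item With $b_1=\exp(-\ell^{1/20})$, let $\hat\vt^{(1)}$ minimise $|\Phi_{b_1}(\vt)|$ over $\vt\in\Theta$ with $|\vt-\hat\vt^{(0)}|\le2\ell^{-1/4}$.
\item Let $\hat\vt$ minimise $|\Phi_b(\vt)|$ over $\vt\in\Theta$ with $|\vt-\hat\vt^{(1)}|\le2\ell^{-4}$.
\end{enumerate}
If one of these sets is empty, any point of $\Theta$ is taken. With the Jacobian $\hat J=\nabla\Phi_b(\hat\vt)$, put
\[
\hat\Sigma=(\hat J'\hat J)^{-1}\hat J'\,\Omega_b(\hat\vt)\,\hat J(\hat J'\hat J)^{-1}.
\]

\begin{theorem}\label{th:upper}
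Let Assumptions~\ref{a:err}--\ref{a:one} hold, and let $b\to0$ with $b\ge N^{-1+1/K}$.
\begin{enumerate}
\item[(i)] We have $\hat\vt-\vt_0=O_p\big((Nb)^{-1/2}+\Delta(b)\big)$ and $\Delta(b)=O(b^\beta)$.
\item[(ii)] If $Nb\,\Delta(b)^2\to0$, then $\hat\Sigma$ and $\hat\Sigma^{-1}$ are $O_p(1)$, and
\[
\sqrt{Nb}\;\hat\Sigma^{-1/2}(\hat\vt-\vt_0)\overset{d}{\to}\mathcal N(0,I_d).
\]
\item[(iii)] Let the errors be standard normal. Then (ii) applies with $b=\exp(-\ell^{2/3})$, which gives the rate $N^{-1/2+o(1)}$. If also $\min_ia_i\ge-M$ for a constant $M$, then (ii) applies with $b=(2e^M\ln N)^{-1/2}$, and
\[
\hat\vt-\vt_0=O_p\big((\ln N)^{1/4}/\sqrt N\big).
\]
\end{enumerate}
\end{theorem}

For general errors, $b=N^{-1/(2\beta+1)}$ gives the rate $N^{-\beta/(2\beta+1)}$. Part (ii) yields Wald tests for the absence of spill-overs that remain valid under stochastic volatility with any dependence structure. No correction for spatial or temporal autocorrelation is needed in $\hat\Sigma$.

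\subsection{Optimality of the rate}

The logarithmic factor cannot be removed, even if the errors are known to be normal and the levels vary in an arbitrarily short interval. Let $P_{\vt,a}$ denote the distribution of the data.

\begin{theorem}\label{th:lower}
Let the errors be standard normal, let the $\iota_m$ satisfy Assumption~\ref{a:lat}, and let Assumption~\ref{a:net} hold for $\vt_0=0$. Suppose that each row and column of each $B_m$ has at most $K$ non-zero entries. For all $M,\epsilon>0$, there is $c_0>0$ with the following property. Put $\delta=c_0(\ln N)^{1/4}/\sqrt N$. For all large $N$, every unit vector $v$ and every test,
\[
\sup_{a\in[-M,M]^N}P_{0,a}(\text{reject})+\sup_{a\in[-M,M]^N}P_{\delta v,a}(\text{accept})\ge1-\epsilon .
\]
\end{theorem}

Consequently, every estimator has an error of at least $\delta/2$ with probability at least $(1-\epsilon)/2$ in the worst case. Together with Theorem~\ref{th:upper}(iii), this determines the minimax rate on each such sequence of networks. The case $n=p=1$, a log-ARCH(1) time series with a freely varying bounded level, is included.

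\section{Unknown Spatial Weights}\label{sec:network}

We now drop the known weight matrix. Let $x_t$ be the vector of the $\nu=np$ log-squared observations in period $t$, and suppose that
\begin{equation}\label{eq:net}
x_t=\Lambda_0x_t+\Lambda_1x_{t-1}+a_t+u_t .
\end{equation}
Model \eqref{eq:model} has $\Lambda_0=\mathbf\Psi'\otimes\mathbf W$ and $\Lambda_1=\mathbf\Pi'\otimes I_n$. Here, all entries of $\Lambda=(\Lambda_0,\Lambda_1)$ are unknown, and $\nu$ may be much larger than $T$.

\begin{assumption}\label{a:contr}
The diagonal of $\Lambda_0$ is zero, and $\big\||\Lambda_0|+|\Lambda_1|\big\|\le\varrho<1$. The recursion starts at some time $t_0\le0$. The entries of $x_{t_0}$ and of all $a_t$ are non-random and bounded by $K$ in modulus. Assumption~\ref{a:err} holds for all errors after $t_0$.
\end{assumption}

Let $\tau=T/\ln(\nu T)$ and $y_0=\frac18\ln\tau$. Write $[z]$ for $z$ truncated at $\pm(\ln\tau)^2$, and let $\chi(z)=\min\{1,\max\{0,-z\}\}$. Sums over $t$ run from $2$ to $T-1$. For the lags $l\in\{0,1\}$, define
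\[
X_l(y)_{ij}=\frac{\sum_t\chi(x_{tj}+y)\,[x_{t+l,i}]}{\sum_t\chi(x_{tj}+y)},\qquad
\hat\Gamma_l=\frac{X_l(y_0)-X_l(2y_0)}{y_0},
\]
with $0/0=0$. The entries of $\hat\Gamma_l$ measure how series $i$ responds when a small return of series $j$ becomes smaller still. The latent levels cancel approximately in the difference.

Consider all pairs $\tilde\Lambda$ for which $\tilde\Lambda_0$ has zero diagonal and the row sums of $|\tilde\Lambda_0|+|\tilde\Lambda_1|$ are at most one. Among them, let $\hat\Lambda$ minimise
\[
\max\Big\{\big|\operatorname{off}\big((I-\tilde\Lambda_0)\hat\Gamma_0\big)\big|_\infty,\ \big|(I-\tilde\Lambda_0)\hat\Gamma_1-\tilde\Lambda_1\hat\Gamma_0\big|_\infty\Big\},
\]
where $\operatorname{off}$ sets the diagonal to zero. This is again a linear programme, and it involves no unknown constants.

If each row of $\Lambda$ has at most $s$ non-zero entries, the estimator can be refined. Let $r_t(\tilde\Lambda)=x_t-\tilde\Lambda_0x_t-\tilde\Lambda_1x_{t-1}$, take $b=1/\ln\tau$ in $g$, and consider the statistics
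\begin{equation}\label{eq:stats}
\frac1{Tb}\sum_tg(r_{tj}(\tilde\Lambda))\qquad\text{and}\qquad
\frac1{Tb}\sum_tg(r_{tj}(\tilde\Lambda))\,[r_{t+l,i}(\tilde\Lambda)],\quad(l,i)\ne(0,j).
\end{equation}
Let $\hat\Lambda^*$ minimise their largest modulus over all $\tilde\Lambda$ with zero diagonal in $\tilde\Lambda_0$, at most $s$ non-zero entries per row, and $|\tilde\Lambda-\hat\Lambda|_\infty\le1/\ln\tau$. If there is no such $\tilde\Lambda$, put $\hat\Lambda^*=\hat\Lambda$.

\begin{theorem}\label{th:network}
Let Assumption~\ref{a:contr} hold. There are $c,C>0$, depending only on $K,\beta,\varrho$, and in (ii) also on $s$ and $\kappa$, such that the following is true.
\begin{enumerate}
\item[(i)] If $\tau\ge C$, then $|\hat\Lambda-\Lambda|_\infty\le C\tau^{-c}$ with probability at least $1-1/(\nu T)$.
\item[(ii)] If, in addition, the errors are standard normal and each row of $\Lambda$ has at most $s$ non-zero entries, then $|\hat\Lambda^*-\Lambda|_\infty\le C(\ln\tau)^3/\sqrt\tau$ with probability at least $1-2/(\nu T)$.
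\item[(iii)] Let $\nu\ge3$ and $\varrho>0$. For standard normal errors and $a_t=0$, every estimator has an entrywise error of at least $c\min\{1,\sqrt{\ln\nu/T}\}$ with probability at least $1/2$ for some admissible $\Lambda$ with a single non-zero entry.
\end{enumerate}
\end{theorem}

Hence, uniformly consistent estimation of all weights is possible exactly when $T/\ln\nu\to\infty$, with or without bounded latent volatility. The refinement in (ii) is a non-convex problem, and we make no claim about its computational cost.

\section{Summary and Conclusion}\label{sec:concl}

In spatiotemporal log-ARCH models, spill-overs can be distinguished from an exogenous latent volatility field whose size is restricted but whose dependence is not. For normal errors, bounded levels and networks of bounded degree, the loss relative to the parametric rate is exactly $(\ln N)^{1/4}$. For bounded levels and contractive spill-overs, the same principle recovers an unknown network from logarithmically many periods.

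These results have limits. They rely on the logarithmic form of the spill-over for small returns, so they do not carry over directly to additive ARCH models. Exact zeros, such as those caused by months without transactions in real-estate data, are excluded, and replacing them by artificial noise does not create valid instruments. The errors must be independent of each other and of the levels. Finally, the tuning sequences were chosen for the proofs, and we have not studied finite-sample behaviour. Data-driven bandwidths and the optimal rate for non-normal errors are topics for future research.

\appendix
\section*{Appendix}
\section{Proofs}

The letters $c,C$ denote positive constants that may change from line to line, and $N$ is taken large. Similarly, $(\omega_j)$ denotes a non-random, non-negative array such that, for every $q\ge1$, $N^{-1}\sum_j\omega_j^q\le C_q$ for all large $N$. By Assumption~\ref{a:lat}, $e^{C|a_j|}$ and $|\iota_{m,j}|$ are such arrays, and $\max_j|a_j|\le C\sqrt\ell$. The class is closed under sums, products and multiplication by non-negative matrices of bounded norm.

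Put $\beta'=\min\{\beta,1\}$. Assumption~\ref{a:err} implies $|f_i(z)-f_i(0)|\le C|z|^{\beta'}$ for all $z$, so $f_i\ge c$ in a fixed neighbourhood of zero. Therefore, for $0\le\lambda<1/2$ and $y\ge0$,
\begin{equation}\label{eq:tails}
Ee^{\lambda|u_i|}\le\frac{C}{1-2\lambda},\qquad P(u_i<-y)\ge ce^{-y/2},\qquad\Var(u_i)\ge c .
\end{equation}
We write $B=B_{\vt_0}$ and omit the argument $\vt_0$ in $Q_v$ and $V_j$. By \eqref{eq:stack},
\begin{equation}\label{eq:res}
r(\vt_0+v)=r-Q_vr-\tilde\iota_v,\qquad\tilde\iota_v=Q_v\iota_{\vt_0}+\iota_v .
\end{equation}

\begin{lemma}\label{l:alg}
We have $\|\bar Q\|\le C$. For $|v|=1$, we have $|Q_v(\vt)|\le\bar Q$ entrywise on $\Theta$, and
\[
Q_{v,ii}=\sum_{k\ne i}Q_{v,ik}B_{ki},\qquad\sum_{i\ne k}Q_{v,ik}^2\ge cN .
\]
\end{lemma}

\begin{proof}
Let $\bar B=\sum_m|B_m|$, and take a finite $\epsilon$-net in $\Theta$ with $\epsilon dK^2\le1/2$. If $\vt$ is within $\epsilon$ of the net point $\vt'$, the Neumann series gives $|G(\vt)|\le\sum_{k\ge0}(\epsilon|G(\vt')|\bar B)^k|G(\vt')|$. The right side has norm at most $2K$. Summing over the net yields $\|\bar G\|\le C$, and hence $\|\bar Q\|\le C$. The entrywise bound is immediate.

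The identity is the diagonal of $Q_v(I-B)=B_v$. It shows that the diagonal of $Q_v$ has Frobenius norm at most $\|\operatorname{off}(Q_v)B\|_F$. Thus $\sqrt{N/K}\le\|B_v\|_F\le C\|Q_v\|_F\le C\|\operatorname{off}(Q_v)\|_F$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:id}]
Let $\eta=1/\ln\ell$ and $\rho=\ell^{-1/4}$. Each $\mathcal N_k$ has at most $C/\eta$ elements, and each index lies in at most $C/\eta$ of these sets. Using \eqref{eq:tails} with $\lambda=1/2-1/\ell$,
\[
P\Big(\max_k\sum_{i\in\mathcal N_k}|u_i|>2\ell+\sqrt\ell\Big)\le N(C\ell)^{C/\eta}e^{-\lambda(2\ell+\sqrt\ell)}\to0 .
\]
Hence, with probability tending to one,
\begin{equation}\label{eq:F0}
F(\vt_0)\le2\ell+C\sqrt\ell\,\ln\ell .
\end{equation}

For $|v|=1$, define
\[
\sigma_k(v)=-Q_{v,kk}+\sum_{i\in\mathcal N_k\setminus\{k\}}|Q_{v,ik}|,\qquad S=\sum_k\sum_{i\in\mathcal N_k\setminus\{k\}}|Q_{v,ik}| .
\]
By Lemma~\ref{l:alg}, $\sum_kQ_{v,kk}=\sum_{i\ne k}Q_{v,ik}B_{ki}$. Both $Q_v$ and $B$ are block lower triangular in time, so only pairs from the same period contribute. Since $|Q_{v,ik}|\le\eta$ for $i\notin\mathcal N_k$, Assumption~\ref{a:one} gives $\sum_k\sigma_k(v)\ge S/K-C\eta N$. Lemma~\ref{l:alg} also gives $cN\le CS+C\eta N$. Therefore $\sum_k\sigma_k(v)\ge cN$.

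The functions $\sigma_k$ are uniformly bounded and uniformly Lipschitz in $v$. We can thus cover the unit sphere by a bounded number of caps such that, for each cap, there is a set $\mathcal K$ of at least $cN$ indices with $\sigma_k(v)\ge c$ for all $k\in\mathcal K$ and all $v$ in the cap. For these $k$ and $v$, \eqref{eq:res} yields
\[
F(\vt_0+\rho v)\ge(1+c\rho)|r_k|-R_k^*,\qquad
R_k^*=\sum_{i\in\mathcal N_k}\Big(\sum_{j\ne k}(I+\bar Q)_{ij}|r_j|+\sup_{|v|=1}|\tilde\iota_{v,i}|\Big).
\]
The variable $R_k^*$ is independent of $r_k$, and $\sum_kER_k^*\le CN/\eta$. After removing $o(N)$ indices, we may assume that $ER_k^*\le\ell^{1/4}$ on $\mathcal K$.

Count the $k\in\mathcal K$ with $u_k<-2\ell+\sqrt\ell$. This is a sum of independent indicators with mean $\mu\ge ce^{\sqrt\ell/2}$, so it exceeds $\mu/2$ with probability tending to one. The expected number of these $k$ that also have $R_k^*>\sqrt\ell$ is at most $\mu\ell^{-1/4}$. Hence, with probability tending to one, each cap has an index $k\in\mathcal K$ with $|r_k|\ge2\ell-C\sqrt\ell$ and $R_k^*\le\sqrt\ell$. On this event, $F\ge2\ell+c\ell^{3/4}$ on the whole sphere $|\vt-\vt_0|=\rho$. By \eqref{eq:F0} and the convexity of $F$, all minimisers lie inside this sphere.
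\end{proof}

\begin{lemma}\label{l:var}
Let each $F_\alpha$ be a function of the independent variables $(r_i)_{i\in S_\alpha}$, where $S_\alpha$ has at most three elements. If $\sum_{\alpha:i\in S_\alpha}|c_\alpha|\le A$ for every $i$, then $\Var(\sum_\alpha c_\alpha F_\alpha)\le3A\sum_\alpha|c_\alpha|EF_\alpha^2$.
\end{lemma}

\begin{proof}
The covariance of $F_\alpha$ and $F_{\alpha'}$ vanishes if $S_\alpha$ and $S_{\alpha'}$ are disjoint. Otherwise, its modulus is at most $(EF_\alpha^2+EF_{\alpha'}^2)/2$.
\end{proof}

Let $L=-2\ln b$ and $\bar g(y)=\min\{1,b^2e^{-y}\}$. Since $\kappa$ is a Schwartz function,
\begin{equation}\label{eq:env}
|g|+|g'|+|g''|\le C\bar g,\qquad\bar g(y+z)\le\bar g(y)e^{|z|}.
\end{equation}
The density of $Z_j$ is $\phi_j(z)=e^{-a_j/2}f_j(e^{-a_j/2}z)$. Put $\lambda_j=\phi_j(0)$, so that $\lambda_j+1/\lambda_j\le\omega_j$.

\begin{lemma}\label{l:site}
Let $b\to0$ and $0\le\rho\le1/L$. With $\omega_j=Ce^{C|a_j|}$, we have $|Eg(r_j)|\le\omega_jb^{1+\beta}$. Up to errors bounded by $\omega_jb^{1+\beta'}L$,
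\[
Eg'(r_j)=0,\quad Eg(r_j)r_j=b\lambda_j,\quad Eg'(r_j)r_j=-\tfrac12b\lambda_j,\quad Eg(r_j)^2=b\lambda_j\textstyle\int\kappa^2 .
\]
For fixed $q$ and $C'$, also $E\big[\bar g(r_j)(1+|r_j|)^qe^{C'\rho|r_j|}\big]\le\omega_jbL^q$.
\end{lemma}

\begin{proof}
Substitute $Z_j=bz$, so that $z$ has density $b\phi_j(bz)$. Then $r_j=\ln z^2-L$, $g(r_j)=\kappa(z)$, $g'(r_j)=z\kappa'(z)/2$ and $\bar g(r_j)=\min\{1,z^{-2}\}$. The first claim holds because $\kappa$ is orthogonal to all polynomials. For the next four, use $|\phi_j(bz)-\lambda_j|\le\omega_j|bz|^{\beta'}$ together with
\[
\textstyle\int\kappa=\int z\kappa'=0,\qquad\int\kappa\ln z^2=1,\qquad\int z\kappa'\ln z^2=-\int\kappa\,(\ln z^2+2)=-1 .
\]
The last claim follows from $\phi_j\le\omega_j$ and $e^{C'\rho|r_j|}\le C\max\{|z|,1/|z|\}^{1/2}$, which holds for small $b$.
\end{proof}

For $w=(w_1,w_2)\in\R^{2d}$, we have $w'V_j=Q_{w_1,jj}+\sum_{i\ne j}Q_{w_2,ij}r_i$. This variable is independent of $r_j$. Let $\mu_j(w)$ be its mean, and define the non-random matrices $J$ and $\Omega=\Omega'$ by
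\begin{align*}
w'Jv&=\frac1N\sum_j\lambda_j\Big(\tfrac12\mu_j(w)Q_{v,jj}-\sum_{i\ne j}Q_{w_2,ij}Q_{v,ij}\Big),\\
w'\Omega w&=\frac{\int\kappa^2}N\sum_j\lambda_j\Big(\mu_j(w)^2+\sum_{i\ne j}Q_{w_2,ij}^2\Var(u_i)\Big).
\end{align*}

\begin{lemma}\label{l:local}
Let $b\to0$, $b\ge N^{-1+1/K}$ and $\rho L^3\to0$.
\begin{enumerate}
\item[(a)] $J$ and $\Omega$ are bounded, and the eigenvalues of $J'J$ and $J'\Omega J$ are at least $c$.
\item[(b)] Uniformly over $|\vt-\vt_0|\le3\rho$, we have $\nabla\Phi_b(\vt)=J+o_p(1)$ and $\Omega_b(\vt)=\Omega+o_p(1)$.
\item[(c)] $\Phi_b(\vt_0)=(Nb)^{-1/2}\xi_N+O_p(\Delta(b))$, where $\xi_N=O_p(1)$. Moreover, $\xi_N\overset d\to\mathcal N(0,\Omega_\infty)$ along every subsequence on which $\Omega\to\Omega_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Boundedness follows from $\lambda_j\le\omega_j$ and $|\mu_j(w)|\le\omega_j|w|$. Fix $|v|=1$. Put $e_j=\sum_{i\ne j}Q_{v,ij}^2\le C$, $S_1=N^{-1}\sum_j\lambda_jQ_{v,jj}^2$ and $S_2=N^{-1}\sum_j\lambda_je_j$. By Lemma~\ref{l:alg} and the Cauchy--Schwarz inequality,
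\[
c\le\Big(\frac1N\sum_je_j\Big)^2\le S_2\cdot\frac1N\sum_j\frac{e_j}{\lambda_j}\le CS_2 .
\]
The choice $w=(v,0)$ gives $S_1\le2|Jv|$. The choice $w=(0,v)$ gives $S_2\le|Jv|+C\sqrt{S_1}$. Hence $|Jv|\ge c$. Next, Cauchy--Schwarz and $\Var(u_i)\ge c$ yield $(w'Jv)^2\le Cw'\Omega w$ for all $w$. Taking $w=Jv$ proves the claim on $J'\Omega J$.

(b) We begin at $\vt_0$. By \eqref{eq:res}, the derivatives in the direction $v$ are
\[
\partial_vr_j=-Q_{v,jj}r_j+\zeta_j,\qquad\partial_v(w'V_j)=-r_j\sum_{i\ne j}Q_{w_2,ij}Q_{v,ij}+\zeta_j^* .
\]
Here $(\zeta_j,\zeta_j^*,V_j)$ is independent of $r_j$, and its moments of any fixed order are at most $\omega_j$. Lemma~\ref{l:site} therefore gives $E\nabla\Phi_b(\vt_0)=J+o(1)$ and $E\Omega_b(\vt_0)=\Omega+o(1)$.

Note that $\partial_vQ_m(\vt)=Q_m(\vt)Q_v(\vt)$. After expanding the products, each entry of $Nb\nabla\Phi_b(\vt_0)$ and of $Nb\,\Omega_b(\vt_0)$ is a sum as in Lemma~\ref{l:var} with $A\le C$. Indeed, each term involves at most three indices, and these are linked by entries of matrices of bounded norm. We include the non-random factors $\tilde\iota_{v,i}$ in $F_\alpha$. Every $F_\alpha$ contains a factor $g(r_j)$ or $g'(r_j)$, so that $EF_\alpha^2\le bL^C\prod_{i\in S_\alpha}\omega_i$ by Lemma~\ref{l:site}. Thus the variances are $O(NbL^C)=o((Nb)^2)$, which proves (b) at $\vt_0$.

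The derivatives of $Q_m(\vt)$ of order $k\le2$ are bounded entrywise by $2\bar Q^{k+1}$. Hence, there is a non-negative matrix $\tilde Q$ with $\|\tilde Q\|\le C$ such that, with
\[
R_j=1+\sum_{i\ne j}\tilde Q_{ji}|r_i|+\sum_{i,m}\tilde Q_{ji}|\iota_{m,i}|,
\]
the quantities $\nabla r_j(\vt)$, $V_j(\vt)$, $\nabla V_j(\vt)$ and $\nabla^2V_j(\vt)$ are bounded by $C(|r_j|+R_j)$ on the ball $|\vt-\vt_0|\le3\rho$. By \eqref{eq:env}, both $\nabla^2\Phi_b$ and $\nabla\Omega_b$ are bounded on this ball by
\[
\frac C{Nb}\sum_j\bar g(r_j)\,(|r_j|+R_j)^3\,e^{C\rho(|r_j|+R_j)} .
\]
The variable $R_j$ is independent of $r_j$. Jensen's inequality, \eqref{eq:tails} and Assumption~\ref{a:lat} give $N^{-1}\sum_jEe^{cR_j}\le C$. As $\rho\to0$, this implies $E[R_j^3e^{C\rho R_j}]\le\omega_j$. By Lemma~\ref{l:site}, the displayed bound has mean $O(L^3)$. Since $\rho L^3\to0$, (b) follows.

(c) Fix $w$, and write $q_{ij}=Q_{w_2,ij}$, $\tilde g_j=g(r_j)-Eg(r_j)$ and $\tilde r_j=r_j-Er_j$. Then
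\[
Nb\,w'\Phi_b(\vt_0)=\sum_j\tilde g_j\,w'V_j+\sum_jEg(r_j)\,w'V_j .
\]
By Cauchy--Schwarz, the last sum has expected modulus at most $CNb\,\Delta(b)$. The first sum defines $\sqrt{Nb}\,w'\xi_N$. It equals $\sum_jD_j$ with the martingale differences
\[
D_j=\tilde g_j\Big(\mu_j(w)+\sum_{i<j}q_{ij}\tilde r_i\Big)+\tilde r_j\sum_{i<j}q_{ji}\tilde g_i .
\]
By Lemma~\ref{l:site}, its variance is
\[
\sum_jE\tilde g_j^2\,E(w'V_j)^2+\sum_{i\ne j}q_{ij}q_{ji}\,E[\tilde g_i\tilde r_i]\,E[\tilde g_j\tilde r_j]=Nb\,(w'\Omega w+o(1))+O(Nb^2).
\]
Jensen's inequality and $E\tilde g_j^4\le\omega_jb$ give $\sum_jED_j^4\le CNb$. Every term in the expansion of $\sum_jD_j^2$ involves at most three linked indices and contains a factor $\tilde g_i$. As in (b), Lemma~\ref{l:var} gives $\Var(\sum_jD_j^2)=O(NbL^C)$. Hence, along the subsequence,
\[
\frac1{Nb}E\max_jD_j^2\to0,\qquad\frac1{Nb}\sum_jD_j^2\overset p\to w'\Omega_\infty w .
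\]
For a martingale difference array, these two conditions imply $(Nb)^{-1/2}\sum_jD_j\overset d\to\mathcal N(0,w'\Omega_\infty w)$ \citep[Theorem~3.2, with a constant limiting variance]{HH80}. The Cram\'er--Wold device completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Lemma~\ref{l:site} gives $\Delta(b)\le Cb^\beta$. Consider one refinement step with radius $2\rho$. Suppose that $\rho L^3\to0$ and that the starting point is within $\rho$ of $\vt_0$. The search region then contains the ball of radius $\rho$ around $\vt_0$ and lies in the ball of radius $3\rho$. By Lemma~\ref{l:local}(b), uniformly on this region,
\begin{equation}\label{eq:lin}
\Phi_b(\vt)=\Phi_b(\vt_0)+(J+o_p(1))(\vt-\vt_0).
\end{equation}
A minimiser satisfies $|\Phi_b(\vt)|\le|\Phi_b(\vt_0)|$. By Lemma~\ref{l:local}(a) and (c), its error is therefore $O_p((Nb)^{-1/2}+\Delta(b))$.

In the first step, $\rho=\ell^{-1/4}$ and $L=2\ell^{1/20}$. Proposition~\ref{pr:id} applies and gives $\hat\vt^{(1)}-\vt_0=o_p(\ell^{-4})$. In the second step, $\rho=\ell^{-4}$ and $L\le2\ell$. This proves (i).

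Under the condition of (ii), the error is $O_p((Nb)^{-1/2})=o_p(\ell^{-4})$. Thus, with probability tending to one, $\hat\vt$ is an interior minimiser and $\hat J'\Phi_b(\hat\vt)=0$. By \eqref{eq:lin},
\[
\sqrt{Nb}\,(\hat\vt-\vt_0)=-(J'J)^{-1}J'\xi_N+o_p(1).
\]
Every subsequence has a further subsequence on which $J$ and $\Omega$ converge, so (ii) follows from Lemma~\ref{l:local}.

For normal errors, Parseval's identity and the support of $\hat\kappa$ give
\begin{equation}\label{eq:bias}
|Eg(r_j)|\le\frac1{2\pi}\int|\hat\kappa(\xi)|\exp\Big(-\frac{e^{a_j}\xi^2}{2b^2}\Big)d\xi\le C\exp\Big(-\frac{e^{a_j}}{2b^2}\Big).
\end{equation}
For both bandwidths in (iii), $e^{a_j}/(2b^2)\ge\ell$ for all $j$. Hence $\Delta(b)\le C/(Nb)$, and (ii) applies.
\end{proof}

For the lower bound, we show that a latent field can imitate a small spill-over. The first lemma constructs a function of the level whose conditional mean is close to the log-squared return.

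\begin{lemma}\label{l:approx}
Let $u=\ln\varepsilon^2$ with standard normal $\varepsilon$, and let $M>0$. There is $C$ such that, for every integer $k\ge1$, there are a variable $\alpha\in[-M/2,M/2]$ independent of $u$ and a function $\zeta$ with $|\zeta|\le C^k$ for which $r=\alpha+u$ satisfies
\[
E\big(E[\zeta(\alpha)\mid r]-r\big)^2\le Ck^{-1/2}.
\]
\end{lemma}

\begin{proof}
Choose $t_*\in(0,1/2)$ with $|\ln(1\pm t_*)|\le M/2$. For $|t|\le t_*$, let $\varphi_t$ be the $\mathcal N(0,1+t)$ density. The rescaled Hermite polynomials $e_l=He_{2l}/(2^ll!)$ form an orthogonal basis of the even functions in $L^2(\varphi_0)$, and
\[
\frac{\varphi_t}{\varphi_0}=\sum_{l\ge0}t^le_l,\qquad s_l:=\int e_l^2\varphi_0=\binom{2l}l4^{-l}\in\Big[\frac1{2\sqrt l},1\Big]\quad(l\ge1).
\]
Write $\ln z^2=\sum_l\gamma_le_l$. Since $\sum_l\gamma_ls_lt^l=\int\varphi_t\ln z^2=\gamma_0+\ln(1+t)$, we have $|\gamma_l|=1/(ls_l)$ for $l\ge1$. Also, $\gamma_0=Eu\approx-1.27$. Thus $|\gamma_l|\le2$ for all $l$, and $\sum_{l>k}\gamma_l^2s_l\le4k^{-1/2}$.

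Let $D\ge1$ be an integer, and let $P(t)=\sum_lp_lt^l$ have degree at most $Dk$ with $|P|\le1$ on $[-t_*,t_*]$. Bernstein's inequality on the growth of polynomials gives, for complex $z$,
\[
|P(t_*z)|\le\big(|z|+\sqrt{1+|z|^2}\big)^{Dk}\le e^{Dk|z|}.
\]
Cauchy's estimate on $|z|=1/D$ yields $|p_l|\le(eD/t_*)^k$ for $l\le k$. The functional $P\mapsto\sum_{l\le k}\gamma_lp_l$ therefore has norm at most $(4eD/t_*)^k$. By the Hahn--Banach and Riesz theorems, it is represented by a signed measure $\mu$ on $[-t_*,t_*]$ with total variation $\|\mu\|\le(4eD/t_*)^k$.

The moments of $\mu$ are $\gamma_l$ for $l\le k$ and zero for $k<l\le Dk$. The squares of the remaining moments sum to at most $\|\mu\|^2t_*^{2Dk}$. This is at most $4^{-k}$ if $D$ is a large constant. Hence, $m(z)=\int\varphi_t(z)\,\mu(dt)$ satisfies
\[
\int\frac{(m-\varphi_0\ln z^2)^2}{\varphi_0}\le Ck^{-1/2}.
\]

Let $t$ have the law $\pi$ that puts mass $1-1/(2k)$ at zero and distributes the rest in proportion to $|\mu|$. Put $\alpha=\ln(1+t)$ and $\zeta(\alpha)=(d\mu/d\pi)(t)$. Then $|\zeta|\le2k\|\mu\|\le C^k$. The variable $Z=e^{\alpha/2}\varepsilon$ has density $\bar\varphi=\int\varphi_t\,\pi(dt)\ge\varphi_0/2$. Moreover, $r=\ln Z^2$ and $E[\zeta(\alpha)\mid r]=m(Z)/\bar\varphi(Z)$. The quantity to be bounded is thus
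\[
\int\frac{(m-\bar\varphi\ln z^2)^2}{\bar\varphi}\le4\int\frac{(m-\varphi_0\ln z^2)^2}{\varphi_0}+4\int\frac{(\bar\varphi-\varphi_0)^2(\ln z^2)^2}{\varphi_0}\le\frac C{\sqrt k}+\frac C{k^2}.\qedhere
\]
\end{proof}

Let $\Hel(X,Y)$ be the $L^2$ distance between the root densities of $X$ and $Y$. It bounds the total variation distance and does not increase under measurable maps. Its square is subadditive over independent components and is at most the $\chi^2$ divergence.

\begin{lemma}\label{l:hel}
Let $u$ be a vector of independent log-squared standard normal variables.
\begin{enumerate}
\item[(a)] Let the dimension be bounded, let $y$ be a fixed vector, and let $\xi$ be independent of $u$ with $E\xi=0$ and $|\xi|\le\epsilon\le1/2$. Then $\Hel(u+y+\xi,u)\le C(|y|+\epsilon^2)$.
\item[(b)] Let the dimension be $N$, and let $r=\alpha+u$ with $\alpha\in[-M,M]^N$ independent of $u$. If $\|X\|\le1/2$, then $\Hel((I+X)r,r)\le C\sqrt N\|X\|$.
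\end{enumerate}
\end{lemma}

\begin{proof}
The density $f$ of $u$ is proportional to $\prod_i\exp(z_i/2-e^{z_i}/2)$. Along a smooth path of densities, $\Hel$ is at most half the integral of the root Fisher information.

(a) The Fisher information for location is finite, which gives the term $C|y|$. By Taylor's formula, $|Ef(z-\xi)-f(z)|\le C\epsilon^2\sup_{|z'-z|\le1/2}|\nabla^2f(z')|_\infty$. The square of this supremum divided by $f(z)$ is integrable, because $e^{-1/2}>1/2$. The $\chi^2$ divergence of $u+\xi$ from $u$ is therefore at most $C\epsilon^4$.

(b) It suffices to prove this conditionally on $\alpha$. Along the path $(I+tX)r$, $0\le t\le1$, the score is
\[
-\sum_{i,j}\tilde X_{ij}\Big(\tfrac12(1-e^{u_i})r_j+1\{i=j\}\Big),\qquad\tilde X=(I+tX)^{-1}X .
\]
It has mean zero, and its variance is at most $CN\|X\|^2$ by Lemma~\ref{l:var}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
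Apply Lemma~\ref{l:approx} with $k=\lfloor c\ell\rfloor$, where $c$ is so small that $|\zeta|\le N^{1/10}$. Let $\alpha$ now be a vector of $N$ independent copies, let $\zeta$ act entrywise, and put $r=\alpha+u$ and $P=-B_v$. We compare the two hypotheses
\[
\vt=0,\quad a=\alpha\qquad\text{and}\qquad\vt=\delta v,\quad a=\alpha+\delta P\zeta(\alpha)-\delta\iota_v .
\]
Since $\max_i|\iota_{v,i}|\le C\ell$, both latent fields lie in $[-M,M]^N$ for large $N$. Under both hypotheses, the signs of the observations are independent fair signs that are independent of $x$, so they can be ignored. The one-to-one transformation $(I+\delta P)x$ equals $r+\delta Pr$ under the first hypothesis and $r+\delta P\zeta(\alpha)$ under the second. It suffices to show that
\begin{equation}\label{eq:goal}
\Hel\big(r+\delta Pr,\;r+\delta P\zeta(\alpha)\big)\le Cc_0+o(1).
\end{equation}

Call $\{j\}\cup\{i:P_{ij}\ne0\}$ the block of $j$. Each block has bounded size and meets a bounded number of other blocks. By greedy colouring, we can split the indices into classes $\mathcal C_1,\dots,\mathcal C_q$, $q\le C$, such that the blocks within each class are disjoint. Let $P_l$ keep the columns of $P$ in $\mathcal C_l$ and be zero elsewhere. For $0\le l\le q$, define
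\[
U^{(l)}=r+\delta(P_1+\dots+P_l)\zeta(\alpha),\qquad Y^{(l)}=(I+\delta P_q)\cdots(I+\delta P_{l+1})U^{(l)} .
\]
Then $Y^{(q)}=r+\delta P\zeta(\alpha)$. Also, $Y^{(0)}=(I+\delta P)(I+X)r$ with $\|X\|\le C\delta^2$. By Lemma~\ref{l:hel}(b), $\Hel(Y^{(0)},r+\delta Pr)\le C\sqrt N\delta^2\to0$.

Fix $l\ge1$ and write $U=U^{(l-1)}$. Then
\[
\Hel(Y^{(l-1)},Y^{(l)})\le\Hel\big(U+\delta P_lU,\;U+\delta P_l\zeta(\alpha)\big).
\]
Condition on $\alpha_i$ for $i\notin\mathcal C_l$ and on $r_j$ for $j\in\mathcal C_l$. The squared distance on the right is at most the mean of the conditional squared distance.

For $j\in\mathcal C_l$, the $j$-th coordinate of both vectors equals $U_j$. It is now fixed, and $|U_j-r_j|\le C\delta N^{1/10}$. For $i\notin\mathcal C_l$, the variable $U_i$ is $u_i$ plus a constant. The $\alpha_j$, $j\in\mathcal C_l$, are conditionally independent of each other and of these $u_i$, and $\zeta(\alpha_j)$ has conditional mean $E[\zeta(\alpha_j)\mid r_j]$.

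Both conditional laws are therefore products over the blocks of $\mathcal C_l$ and the remaining coordinates, and they agree on the latter. In the block of $j$, the variables $u_i$, $i\ne j$, are shifted by $\delta P_{ij}U_j$ in the first vector and by $\delta P_{ij}\zeta(\alpha_j)$ in the second. Lemma~\ref{l:hel}(a) bounds the distance in this block by
\[
C\delta\,\big|E[\zeta(\alpha_j)\mid r_j]-r_j\big|+C\delta^2N^{1/5}.
\]
Summing the squares and using Lemma~\ref{l:approx}, we obtain
\[
\Hel(Y^{(l-1)},Y^{(l)})^2\le CN\big(\delta^2k^{-1/2}+\delta^4N^{2/5}\big)\le Cc_0^2+o(1).
\]
The triangle inequality gives \eqref{eq:goal}.
\end{proof}

From now on, Assumption~\ref{a:contr} holds. We absorb $\Lambda_1x_{t_0}$ into $a_{t_0+1}$ and stack all periods after $t_0$. Then $x=Gr$ with $G=(I-B)^{-1}$ and $\|B\|\le\varrho$. The diagonal and first subdiagonal blocks of $G$ are $G_0=(I-\Lambda_0)^{-1}$ and $G_1=G_0\Lambda_1G_0$.

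\begin{lemma}\label{l:conc}
Let $F(r)$ be Lipschitz in each $r_k$ with constant $A_k$, where $\max_kA_k\le A$ and $\sum_kA_k\le AT$. For every $q$, there is $C_q$ such that, for $\tau\ge C_q$,
\[
P\big(|F-EF|>C_qAT\tau^{-1/2}\big)\le(\nu T)^{-q}.
\]
\end{lemma}

\begin{proof}
The increments of the Doob martingale of $F$ are bounded by $A_k(|r_k|+E|r_k|)$. By \eqref{eq:tails}, $Ee^{\lambda(F-EF)}\le\exp(C\lambda^2A^2T)$ for $|\lambda|\le c/A$. Chernoff's bound gives $P(|F-EF|>ATy)\le2e^{-cTy^2}$ for $0<y\le1$. Take $y$ to be a large multiple of $\tau^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:network}]
For a candidate $\tilde\Lambda$, put
\[
Q^{(0)}=(\tilde\Lambda_0-\Lambda_0)G_0,\qquad Q^{(1)}=(\tilde\Lambda_0-\Lambda_0)G_1+(\tilde\Lambda_1-\Lambda_1)G_0 .
\]
Then $\tilde\Lambda_0-\Lambda_0=Q^{(0)}(I-\Lambda_0)$ and $\tilde\Lambda_1-\Lambda_1=Q^{(1)}(I-\Lambda_0)-Q^{(0)}\Lambda_1$. The diagonal of the first identity reads $Q^{(0)}_{ii}=\sum_{k\ne i}Q^{(0)}_{ik}\Lambda_{0,ki}$. Since the column sums of $|\Lambda_0|$ and $|\Lambda_1|$ are bounded,
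\begin{equation}\label{eq:inv}
|\tilde\Lambda-\Lambda|_\infty\le C\max\big\{|\operatorname{off}(Q^{(0)})|_\infty,\,|Q^{(1)}|_\infty\big\}.
\end{equation}

(i) From $G=I+GB$, we get $|G_{jk}-1\{j=k\}|\le\varrho\max_i|G_{ji}|$. The maximum is thus attained at $i=j$, and
\[
|G_{jk}|\le\varrho\,G_{jj}\quad(k\ne j),\qquad\frac12\le G_{jj}\le\frac1{1-\varrho}.
\]
Define $\Gamma_{l,ij}=G_{l,ij}/G_{0,jj}$. Fix $l,i,j$, and abbreviate $\Gamma=\Gamma_{l,ij}$ and $\sigma=G_{0,jj}$. For each $t$,
\[
x_{tj}=\sigma(r_{tj}+\xi_t),\qquad x_{t+l,i}=\Gamma x_{tj}+e_t ,
\]
where $\xi_t$ and $e_t$ are linear combinations of the other $r_k$ with bounded absolute coefficient sums. The coefficients $\theta_k$ of $\xi_t$ satisfy $|\theta_k|\le\varrho$. For $\lambda\varrho<1/2$, Jensen's inequality gives $Ee^{\lambda|\theta_kr_k|}\le(Ee^{\lambda\varrho|r_k|})^{|\theta_k|/\varrho}$, and hence $Ee^{\lambda|\xi_t|}\le C_\lambda$. Choose $\gamma\in(0,\beta']$ with $(1+\gamma)\varrho<1$. By H\"older's inequality,
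\[
E\big[(1+|e_t|)\,e^{(1+\gamma)|\xi_t|/2}\big]\le C .
\]

By Assumption~\ref{a:err}, the density of $r_{tj}$ is $\lambda_{tj}e^{z/2}+O(e^{(1+\gamma)z/2})$, uniformly over $z\in\R$. We integrate over $r_{tj}$ first and substitute $z=x_{tj}+y$. For $y\ge0$, this gives
\begin{align*}
E\,\chi(x_{tj}+y)&=e^{-y/(2\sigma)}\big(p_t+O(e^{-cy})\big),\\
E\,\chi(x_{tj}+y)(x_{t+l,i}+\Gamma y)&=e^{-y/(2\sigma)}\big(q_t+O(e^{-cy})\big),
\end{align*}
where
\[
(p_t,q_t)=\frac{\lambda_{tj}}\sigma\,E\int\chi(z)\,(1,\ \Gamma z+e_t)\,e^{z/(2\sigma)-\xi_t/2}\,dz .
\]
These numbers do not depend on $y$, and they satisfy $c\le p_t\le C$ and $|q_t|\le C$.

Now let $y\in\{y_0,2y_0\}$. The denominator of $X_l(y)_{ij}$ has mean at least $cTe^{-2y_0}=cT\tau^{-1/4}$. Since $x_{t+l,i}$ has exponential tails, truncation changes the mean of each term in the numerator by at most $Ce^{-c(\ln\tau)^2}$. As $\|G\|\le C$, the numerator and the denominator satisfy the conditions of Lemma~\ref{l:conc} with $A=C(\ln\tau)^2$. By a union bound, with probability at least $1-1/(\nu T)$,
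\[
X_l(y)_{ij}=-\Gamma_{l,ij}\,y+\frac{\sum_tq_t}{\sum_tp_t}+O(\tau^{-c})
\]
for all $l,i,j$ and both $y$. The middle term cancels in the difference, so $|\hat\Gamma_l-\Gamma_l|_\infty\le C\tau^{-c}$.

Replacing $\hat\Gamma_l$ by $\Gamma_l$ changes the objective of the linear programme by at most $C\tau^{-c}$ at every feasible point. After this replacement, its two matrices are $-\operatorname{off}(Q^{(0)})$ and $-Q^{(1)}$, with column $j$ divided by $G_{0,jj}$. They vanish at the feasible point $\Lambda$, so they are $O(\tau^{-c})$ at $\hat\Lambda$. Now (i) follows from \eqref{eq:inv}.

(ii) Let $\tau$ be large. On the event of (i), $\Lambda$ is a candidate, and every candidate satisfies $\epsilon:=|\tilde\Lambda-\Lambda|_\infty\le2/\ln\tau$. Consider any fixed $\tilde\Lambda$ with this property, zero diagonal in $\tilde\Lambda_0$ and at most $s$ non-zero entries per row.

Each statistic in \eqref{eq:stats}, multiplied by $T$, satisfies the conditions of Lemma~\ref{l:conc} with $A=C(\ln\tau)^3$. It depends on at most two rows of $\tilde\Lambda$. Running through all supports of these rows and a grid of mesh $(\nu T)^{-2}$ for their entries gives at most $(\nu T)^C$ statistics in total. Outside an event of probability $1/(2\nu T)$, we have $\max_{t\ge1,i}|x_{ti}|\le C\ln(\nu T)$. The statistics and their means are then Lipschitz in the entries with constant $C(\ln\tau)^3\ln(\nu T)$. Hence, with probability at least $1-1/(\nu T)$, all statistics are within $C(\ln\tau)^3/\sqrt\tau$ of their means, uniformly in $\tilde\Lambda$.

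It remains to compute the means. We have $r(\tilde\Lambda)=r-Qr$, where $Q$ has the leading blocks $Q^{(0)}$ and $Q^{(1)}$ and absolute row sums at most $C\epsilon$. Expand each summand, without truncation, to first order in $Q$. As in the proof of Lemma~\ref{l:local}(b), now with bounded $\omega_j$, \eqref{eq:env} and Lemma~\ref{l:site} bound the mean of the remainder by $Cb\epsilon^2L^3$. This is $o(b\epsilon)$ as $\tau\to\infty$, because $L=2\ln\ln\tau$. The terms of order zero contribute $O(1/\tau)$ by \eqref{eq:bias}, and so does the truncation. With $\bar\lambda_j=T^{-1}\sum_t\lambda_{tj}\ge c$, Lemma~\ref{l:site} shows that the means of the two statistics are
\[
\tfrac12\bar\lambda_jQ^{(0)}_{jj}\qquad\text{and}\qquad-\bar\lambda_jQ^{(l)}_{ij}+O(|Q^{(0)}_{jj}|),
\]
up to uniform errors $o(\epsilon)+O(1/\tau)$. By \eqref{eq:inv}, the largest modulus of the means is at least $c\epsilon-C/\tau$. At $\Lambda$, it is at most $C/\tau$. The minimiser therefore has $\epsilon\le C(\ln\tau)^3/\sqrt\tau$.

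(iii) Let $\Lambda_1=0$, and let $\Lambda_0$ have a single entry $w\in(0,\min\{\varrho,1/4\}]$ at one of the $\nu(\nu-1)$ off-diagonal positions. The Kullback--Leibler divergence from the model with $\Lambda=0$ is $\frac12(Ee^{wu}-1-wEu)\le Cw^2$ per period. By Fano's inequality, any guess of a uniformly drawn position fails with probability at least $1-(CTw^2+\ln2)/\ln(\nu(\nu-1))$. This is at least $1/2$ for $w=c\min\{1,\sqrt{\ln\nu/T}\}$ with small $c$. An estimator with entrywise error below $w/2$ would reveal the position, which proves (iii).
\end{proof}

\end{document}
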